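# Bilinearly Weighted Robust Sensor Placement Is Hard at Every Level of Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the robust sensor placement model of Carr et al., in which attack weights and populations vary within a proportion $\varepsilon$ of their central values while their totals stay fixed. They proved that evaluating a placement is NP-hard when $\varepsilon$ tends to 1, and asked about $\varepsilon$ bounded away from 1. We prove that for every fixed rational $\varepsilon\in(0,1)$, evaluation is NP-hard even with unit data and bounded degrees, and the decision version of choosing a placement is $\Sigma_2^p$-complete. The second result comes from a general theorem: any approximation factor that is NP-hard for evaluation with unit data is $\Sigma_2^p$-hard for placement. Using a cut-gap result from recent preprints of OpenAI and Bonnet, we extend both hardness results to approximation within $1+c\varepsilon^2$, for an absolute constant $c>0$. In the other direction, we improve the approximation guarantee for evaluation from $1+\varepsilon^2$ to any fixed factor above $1+\varepsilon^2/4$.

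## 1 Introduction

A robust optimization model poses two computational problems. The *inner problem* finds the worst realization of the data for a given decision. The *full problem* finds the decision whose worst realization is least harmful. When the objective is linear in the uncertain data, duality often merges the two into one mixed-integer linear program (MILP). Products of uncertain quantities obstruct this approach.

Carr et al. [5] met such products when placing contaminant sensors in water networks. Their objective multiplies attack weights by populations, and both vectors are uncertain within a proportion $\varepsilon$. Their main complexity result [5, Theorem 2] reduces the clique problem on $n$ vertices to the inner problem with $\varepsilon=1-1/n^3$. They left open the practical case, where $\varepsilon$ is at most a constant such as $1/4$. They also reported a $1+\varepsilon^2$ approximation for the inner problem, and noted that no available system could solve the full problem.

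We obtain the following for every fixed rational $\varepsilon\in(0,1)$:

- **the inner problem** is NP-hard on 12-regular bipartite networks with unit data (Theorem 1), and weakly NP-hard on networks of disjoint pipes (Theorem 2);
- **the full problem** is $\Sigma_2^p$-complete, and it inherits, one level higher in the polynomial hierarchy, every inapproximability factor of the inner problem with unit data (Theorems 4 and 5);
- **approximation within $1+c\varepsilon^2$** is NP-hard for the inner problem and $\Sigma_2^p$-hard for the full problem, where $c>0$ is independent of $\varepsilon$ (Theorems 3 and 5);
- **approximation within any fixed factor above $1+\varepsilon^2/4$** takes polynomial time for the inner value, and is a problem in NP for the full value (Theorem 6).

The third item uses a lemma that Bonnet [3] derives from OpenAI's work on uniform sparsest cut [12]. Both sources are recent preprints. We state the lemma in Section 3.3 and do not reprove it. The other three items do not depend on it.

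Our inner problem is closely related to graph bisection. Khot [10] excluded an approximation scheme for bisection under a subexponential-time assumption. Bonnet [3] obtains NP-hardness of every constant factor from [12]. From the same source, Rashkovits [15] obtains a constant gap for the densest half of a bounded-degree bipartite graph, and the graph construction in Section 3.3 follows his and Bonnet's closely.

Goerigk, Lendl and Wulf [8] and Grüne and Wulf [9] prove completeness in the polynomial hierarchy for the exact versions of many other robust problems. Our reduction must also preserve an approximation gap, using only costs of product form and two global constraints. Our algorithm uses the method of Raghavendra and Tan [14], for which we prove an additive error bound.

Section 2 fixes the model. Sections 3 and 4 treat the complexity of the inner and full problems, Section 5 gives the approximation algorithm, and Section 6 discusses what remains open.

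## 2 The Bilinearly Weighted Model

A network is a directed acyclic graph (dag) with nonnegative rational central attack weights $\hat\alpha$ and populations $\hat\delta$. A placement puts sensors on at most $N_s$ arcs, as in [2]. (Our results also hold for sensors at junctions; see Section 4.3.) Set $x_{ij}=1$ if there is a sensor-free path from $i$ to $j$, and $x_{ij}=0$ otherwise. Let $X$ be the set of matrices arising from placements, and let

$$\mathcal P(\hat c,\varepsilon)=\Big\{c:(1-\varepsilon)\hat c\le c\le(1+\varepsilon)\hat c,\ \sum_i c_i=\sum_i\hat c_i\Big\}.$$

The inner and full problems are

$$\operatorname{val}(x)=\max_{\alpha\in\mathcal P(\hat\alpha,\varepsilon),\ \delta\in\mathcal P(\hat\delta,\varepsilon)}\ \sum_{i,j}\alpha_i\delta_jx_{ij},\qquad \operatorname{OPT}=\min_{x\in X}\operatorname{val}(x).$$

Scaling $\hat\alpha$ scales all values equally, so we do not require it to sum to 1.

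For a rational $\rho\ge1$, we define two gap problems. Each has a rational threshold $\tau\ge0$ in its input.

- $\mathrm{Inner}_\rho$: accept if $\operatorname{val}(x)>\rho\tau$, and reject if $\operatorname{val}(x)\le\tau$.
- $\mathrm{Full}_\rho$: accept if $\operatorname{OPT}\le\tau$, and reject if $\operatorname{OPT}>\rho\tau$.

A $\rho$-approximation solves the corresponding gap problem, and $\rho=1$ gives the exact decision problem.

Write $\alpha_i=\hat\alpha_i(1+\varepsilon u_i)$ and $\delta_j=\hat\delta_j(1+\varepsilon v_j)$, omitting coordinates whose center is zero. The objective becomes

$$F(u,v)=\sum_{i,j}\hat\alpha_i\hat\delta_jx_{ij}(1+\varepsilon u_i)(1+\varepsilon v_j).$$

The pair $(u,v)$ is feasible when all entries lie in $[-1,1]$ and the means of $u$ and $v$, weighted by $\hat\alpha$ and $\hat\delta$ respectively, are zero. Let $W=F(0,0)$ be the central value. The following facts, and Lemma 1, hold for any nonnegative matrix $x$.

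1. $W\le\operatorname{val}(x)\le4W$.
2. The maximum is attained at a pair of extreme points, each having at most one entry different from $\pm1$.
3. Splitting a row or column into identical *twins*, which share its center equally, does not change the maximum. Indeed, only the average of their variables matters.

Extreme points have polynomial encoding length, so $\mathrm{Inner}_1\in\mathrm{NP}$ and $\mathrm{Full}_1\in\Sigma_2^p$.

**Lemma 1** *Suppose $u,v$ have entries in $[-1,1]$ and weighted means at most $b,b'\ge0$, respectively. Then we can compute a feasible pair of value at least $F(u,v)-4(b+b')W$.*

*Proof* Replace $u_i$ by $(u_i-b)/(1+b)$. The entries stay in $[-1,1]$, each falls by at most $2b$, and the mean becomes nonpositive. This lowers $F$ by at most $4bW$. Treat $v$ likewise. Then raise entries until both means are zero, which cannot lower $F$. □

A *unit instance* is given by a square 0-1 matrix $N$. Each row is a node with $(\hat\alpha,\hat\delta)=(1,0)$, each column is a node with $(\hat\alpha,\hat\delta)=(0,1)$, and the ones of $N$ are sensor-free arcs from rows to columns. This is a transitively closed dag. The hard instances of [5] have this form.

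## 3 Complexity of the Inner Problem

### 3.1 Regular Networks

The reduction in [5] takes $\varepsilon$ near 1 to make every term with a factor $1-\varepsilon$ negligible. We instead make the network regular, so that the terms linear in $\varepsilon$ cancel.

Let $G$ be a loopless multigraph with an even number $n$ of vertices and degrees at most $\Delta$. Let $A$ be its adjacency matrix and $L$ its Laplacian. Let $\operatorname{bis}(G)$ be the least number of edges in a cut with $n/2$ vertices on each side.

Put $R=4\Delta$, and let $C_k$ be an $R\times R$ circulant 0-1 matrix with $k$ ones per row. Define $N_G$ as an $n\times n$ array of blocks. Block $(i,j)$ is $C_{A_{ij}}$ for $i\ne j$, and block $(i,i)$ is $C_R-C_{\deg i}$. Then $N_G$ is a 0-1 matrix whose row and column sums all equal $R$, and $W=R^2n$.

**Lemma 2** *For every $\varepsilon\in(0,1)$,*

$$\operatorname{val}(N_G)=W\Big(1+\varepsilon^2-\varepsilon^2\,\frac{\operatorname{bis}(G)}{\Delta n}\Big).$$

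*Proof* By regularity, $F(u,v)=W+\varepsilon^2u^{\mathsf T}N_Gv$ for feasible $u,v$. Let $\bar u\in[-1,1]^n$ list the block averages of $u$, and let $u'$ be the result of subtracting them from $u$. Then $\|u'\|^2\le R(n-\|\bar u\|^2)$. Define $\bar v$ and $v'$ similarly.

The matrix $B=N_G-I\otimes C_R$ has absolute row and column sums at most $2\Delta$, so $\|B\|\le2\Delta$. Every block has constant row and column sums, and therefore

$$u^{\mathsf T}N_Gv=R\,\bar u^{\mathsf T}(RI-L)\bar v+u'^{\mathsf T}Bv'.$$

Since $\|L\|\le2\Delta$, the matrix $RI-L$ is positive semidefinite. It follows that $u^{\mathsf T}N_Gv\le\frac12(g(\bar u)+g(\bar v))$, where

$$g(z)=Rz^{\mathsf T}(RI-L)z+2\Delta R(n-\|z\|^2)=Rz^{\mathsf T}(2\Delta I-L)z+2\Delta Rn.$$

The function $g$ is convex, so its maximum over $\{z\in[-1,1]^n:\sum z_i=0\}$ occurs at an extreme point. Because $n$ is even, these points are the sign vectors of bisections. At a bisection cutting $t$ edges, $g(z)=R^2n-4Rt$.

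Thus $u^{\mathsf T}N_Gv\le R^2n-4R\operatorname{bis}(G)$. Equality holds when $u=v$ is constant on blocks and follows a minimum bisection. □

**Theorem 1** *For every fixed rational $\varepsilon\in(0,1)$, $\mathrm{Inner}_1$ is NP-complete on unit instances in which every node has degree 12.*

*Proof* Minimum bisection is NP-hard on 3-regular graphs [4]. By Lemma 2 with $\Delta=3$, we have $\operatorname{bis}(G)\le t$ exactly when $\operatorname{val}(N_G)>W(1+\varepsilon^2-\varepsilon^2(t+1)/(3n))$. □

This answers the question in [5]. The network does not depend on $\varepsilon$, so the proof also applies when $\varepsilon$ is part of the input and tends to zero.

### 3.2 Disjoint Pipes

If the centers are written in binary, hardness needs no network structure at all.

**Theorem 2** *For every fixed rational $\varepsilon\in(0,1)$, $\mathrm{Inner}_1$ is NP-complete on networks consisting of node-disjoint arcs.*

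*Proof* Let $s_1,\dots,s_n$ be positive integers with maximum $s$. It is NP-complete to decide whether some $\sigma\in\{\pm1\}^n$ has $\sum\sigma_i=\sum s_i\sigma_i=0$ [7]. Put $\Lambda=\lceil17ns^2/\varepsilon^2\rceil$. Give arc $i$ attack weight $\Lambda+s_i$ at its tail and population $\Lambda-s_i$ at its head.

If $\sigma$ exists, then $u=v=\sigma$ is feasible and has value at least $\Lambda^2n(1+\varepsilon^2)-4ns^2$.

Suppose it does not exist. Take feasible $u,v$, and put $D=\sum(1-u_iv_i)$. The constant-sum constraints and the inequality $|u_i-v_i|\le1-u_iv_i$ give $\Lambda\sum(u_i+v_i)=\sum s_i(v_i-u_i)\le sD$. Since $\Lambda\ge2s/\varepsilon$,

$$F(u,v)\le\Lambda^2\sum_i(1+\varepsilon u_i)(1+\varepsilon v_i)\le\Lambda^2\big(n(1+\varepsilon^2)-\varepsilon^2D/2\big).$$

Let $\sigma_i\in\{\pm1\}$ be a nearest sign to $u_i$. The integer $\sum(\Lambda+s_i)\sigma_i$ is nonzero, because $\Lambda>ns$ and $\sigma$ is not a solution. Hence

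$$1\le\Big|\sum_i(\Lambda+s_i)(\sigma_i-u_i)\Big|\le2\Lambda\sum_i(1-|u_i|)\le2\Lambda D.$$

So $F(u,v)\le\Lambda^2n(1+\varepsilon^2)-\varepsilon^2\Lambda/4$, and $\varepsilon^2\Lambda/4>4ns^2$. □

### 3.3 Hardness of Approximation

We use the following result.

**Cut-Gap Lemma** (Bonnet [3, Lemma 3], based on OpenAI [12]) *Let $\eta_0=1/40000$. For each fixed integer $h\ge1$, a polynomial-time reduction maps a 3-CNF formula to a graph $J$ on $\nu\ge2$ vertices. Its edge weights are nonnegative rationals, with total at most a constant $w_0=w_0(h)$. If the formula is satisfiable, some cut of weight at most 1 has at least $\eta_0\nu$ vertices on each side. Otherwise, every cut with $\theta\nu$ vertices on one side has weight at least $h\theta(1-\theta)$.*

To apply Lemma 2, we need a bisection gap that is linear in the size of a bounded-degree graph. We obtain it by expander replacement and padding, much as in [3, 15].

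**Lemma 3** *Given the Cut-Gap Lemma, there are integer constants $\Delta$ and $K\ge3$ for which the following is NP-hard. The input is an integer $s\ge1$ and a loopless multigraph $G$ of even order $n\in[Ks,4Ks]$ and maximum degree at most $\Delta$. The task is to distinguish $\operatorname{bis}(G)\le2s$ from $\operatorname{bis}(G)>3s$.*

*Proof* Take $h=12/\eta_0$, round $w_0$ up to an integer, and set $K=(4w_0+8)/\eta_0$, $s=\nu^2$ and $q=\eta_0Ks$. Replace each edge of $J$ of weight $w$ by $\lceil sw\rceil$ parallel edges. This gives $m\le(w_0+1)s$ edges.

Next replace each vertex $i$ by a bounded-degree multigraph with edge expansion at least 2 on $K\nu+\deg i$ vertices. Such multigraphs are constructible for every order, by repeating the edges of standard expanders (see [6]). Attach the old edges at distinct vertices. The resulting graph $G'$ has order $n'=Ks+2m\le2Ks$.

In the satisfiable case, $G'$ has a cut of size at most $2s$ with at least $q$ vertices on each side.

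In the unsatisfiable case, consider any cut of $G'$ of size at most $3s$. Move each expander entirely to its majority side, and suppose $j$ vertices move. This removes at least $2j$ cut edges and adds at most $j$. So $j\le3s/2$, and the new cut still has size at most $3s$. If the smaller side of the corresponding cut of $J$ has $\theta\nu$ vertices, then $h\theta s/2\le3s$, so $\theta\le\eta_0/2$. One side of the original cut therefore has at most $\theta Ks+2m+j<q$ vertices.

Obtain $G$ by adding $n'-2q$ isolated vertices. Its bisections restrict to exactly those cuts of $G'$ with at least $q$ vertices on each side. □

**Theorem 3** *Given the Cut-Gap Lemma, there is an absolute rational constant $c>0$ such that, for every fixed rational $\varepsilon\in(0,1)$, $\mathrm{Inner}_{1+c\varepsilon^2}$ is NP-hard on regular unit instances of bounded degree.*

*Proof* Apply Lemma 2 to the graph of Lemma 3, with $\tau=W(1+\varepsilon^2-3\varepsilon^2s/(\Delta n))\le2W$. If $\operatorname{bis}(G)>3s$, the value is at most $\tau$. If $\operatorname{bis}(G)\le2s$, it is at least $\tau+\varepsilon^2W/(4\Delta K)$. This exceeds $(1+c\varepsilon^2)\tau$ for $c=1/(9\Delta K)$. □

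## 4 Complexity of the Full Problem

Fix rationals $\varepsilon\in(0,1)$ and $\rho\ge1$. Suppose that $\mathrm{Inner}_\rho$ is NP-hard on unit instances, under polynomial-time many-one reductions. We reduce the following $\Sigma_2^p$-complete problem [16] to $\mathrm{Full}_\rho$: given a 3-CNF formula $\varphi(y,y')$, is there a $y$ for which $\varphi(y,\cdot)$ is unsatisfiable?

A good placement will have to encode a choice of $y$, together with a run of the assumed reduction on $\varphi(y,\cdot)$. The pipes that it leaves open will form a sparse copy of the output of that run.

### 4.1 A Common Size and Threshold

For $M\in[0,1]^{n\times n}$, let $V(M)$ be the maximum of $n^{-2}\sum M_{ij}(1+\varepsilon u_i)(1+\varepsilon v_j)$ over $u,v\in[-1,1]^n$ with zero sums.

**Lemma 4** *From $\varphi$ we can compute in polynomial time an integer $n$ and rationals $\tau,\beta\in(0,1]$, with $n$ and $1/\beta$ polynomially bounded, that have the following property. From $\varphi$ and any $y$ we can compute in polynomial time a matrix $M_y\in\{0,\frac1n,\dots,1\}^{n\times n}$ such that*

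- *$V(M_y)\le\tau-\beta$ if $\varphi(y,\cdot)$ is unsatisfiable, and*
- *$V(M_y)\ge\rho\tau+\beta$ if it is satisfiable.*

*Proof* The assumed reduction gives a 0-1 matrix $N_y$ of order $n_y$ and a threshold $\tau_y\ge0$. In the two cases, $V(N_y)\le\tau_y$ and $V(N_y)>\rho\tau_y$ respectively. Let $n_0$ be a polynomial upper bound on all $n_y$. Let $q$ be the denominator of $\varepsilon$, write $\rho=\rho_1/\rho_2$ with positive integers $\rho_1,\rho_2$, and put $\gamma=1/(2\rho_1q^2n_0^2)$.

Extreme points here have entries in $\{0,\pm1\}$, so $V(N_y)$ is a multiple of $(qn_y)^{-2}$. We may therefore replace $\tau_y$ by $\min(\tau_y,4)$, rounded down to such a multiple. The satisfiable case now gives $V(N_y)\ge\rho(\tau_y+2\gamma)$.

Multiply $N_y$ by $\gamma/(\tau_y+\gamma)$. The value becomes at most $\gamma$ in the first case, and at least $\rho(\gamma+\gamma^2/5)$ in the second. Set $\tau=\gamma+\gamma^2/10$, $\beta=\gamma^2/20$ and $n=\lceil12n_0/\beta\rceil$.

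Repeat each row and column $\lfloor n/n_y\rfloor$ times, which preserves $V$ and gives order $n'>n-n_0$. Pad with zeros to order $n$. The new value is at least $(n'/n)^2V$. By Lemma 1, it is at most $(n'/n)^2(V+8n_0/n')$. So padding changes the value by at most $8n_0/n$.

Finally, round the entries down to multiples of $1/n$, which changes the value by at most $4/n$. The total change is at most $\beta$, and both bounds follow. □

By the standard encoding of a circuit as clauses, we can build a 3-CNF formula $\Gamma$ whose variables include $y$ and $z_{ijl}$ for $1\le i,j,l\le n$, with two properties:

1. Every $y$ extends to a satisfying assignment.
2. In every satisfying assignment, $z_{ijl}$ is true exactly when $l\le n(M_y)_{ij}$.

We encode $\Gamma$ by a properly 3-colored graph $H$, adapting the textbook reduction to vertex cover [7]. For each variable $z$, take a hexagon colored $1,2,3,1,2,3$, whose vertices alternately represent $z$ and $\neg z$. Each literal then has one vertex of each color. For each clause, take a triangle colored $1,2,3$, with one corner per literal. Join the corner of a literal $\lambda$ to a differently colored hexagon vertex representing $\neg\lambda$.

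Let $k$ be three times the number of variables plus twice the number of clauses. Every vertex cover of $H$ has at least $k$ vertices. A cover of size $k$ omits the three vertices of one literal in each hexagon, and one corner of each triangle. Declaring the omitted hexagon literals true satisfies $\Gamma$. Conversely, every satisfying assignment arises from such a cover.

We call the color-2 vertex representing $z_{ijl}$ the *switch* $(i,j,l)$. A cover of size $k$ omits it exactly when $z_{ijl}$ is true.

### 4.2 The Network

Let $p$ be the least prime with

$$p^{0.1}\ge50\rho n^3k/\beta. \tag{1}$$

It is polynomially bounded. For $1\le l\le n$, consider the point-line incidence graph

$$E_l=\{(a,b)\in\mathbb F_p^2\times\mathbb F_p^2:\ a_2+b_2=a_1b_1+l\}.$$

These bipartite graphs are edge-disjoint and $p$-regular, with $p^3$ edges each. Distinct $a,a'$ have one common neighbor if $a_1\ne a_1'$, and none otherwise. Hence the incidence matrix satisfies $\|E_l^{\mathsf T}f\|^2\le p\|f\|^2$ whenever $\sum f_a=0$. For $u,v\in[-1,1]^{\mathbb F_p^2}$ with averages $\bar u,\bar v$, this gives the usual mixing bound

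$$\Big|\sum_{(a,b)\in E_l}(1+\varepsilon u_a)(1+\varepsilon v_b)-p^3(1+\varepsilon\bar u)(1+\varepsilon\bar v)\Big|\le p^{2.5}. \tag{2}$$

The network has the following parts. All centers not specified are zero.

**Attack nodes.** There are $n$ copies $A_1,\dots,A_n$ of $\mathbb F_p^2$, whose nodes have attack weight 1. Two further nodes $a^*$ and $a^\circ$ have attack weights $\lceil p^{1.8}\rceil$ and $\lceil p^{1.4}\rceil$.

**Population nodes.** Symmetrically, there are copies $B_1,\dots,B_n$ with unit populations, and nodes $b^*$ and $b^\circ$ with populations $\lceil p^{1.8}\rceil$ and $\lceil p^{1.4}\rceil$.

**Gates.** Each vertex of $H$ owns $p^3$ arcs, called gates. All gates are node-disjoint. The gates of switch $(i,j,l)$ are indexed by the pairs $(a,b)\in E_l$, viewed in $A_i\times B_j$.

**Links.** The sensor budget is $N_s=kp^3$. A link consists of $N_s+1$ parallel paths of length two, so no placement can block it. Links enter a gate at its tail and leave from its head. We add links:

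- from $a^*$ to every color-1 gate, and from every color-3 gate to $b^*$;
- for each switch gate indexed by $(a,b)$, from $a$ to the gate and from the gate to $b$;
- for every other color-2 gate, from $a^\circ$ to the gate and from the gate to $b^\circ$;
- for each edge of $H$, from every gate of its lower-colored end to every gate of its higher-colored end.

This is a dag of polynomial size. Its threshold is $\tau^*=n^3p^3\tau$, and (1) gives $\rho\tau^*\le p^{3.1}$.

The exponents serve two purposes. First, connecting $a^\circ$ to $b^\circ$ is cheap, while connecting any of the other three pairs of special nodes is prohibitive. This is the pattern of the skew multicut problem with two terminal pairs (see [11]). Second, the special nodes hold a negligible share of the total weight, so they barely affect the constant-sum constraints.

### 4.3 Analysis

**Lemma 5** *If $\varphi(y,\cdot)$ is unsatisfiable for some $y$, then $\operatorname{OPT}\le\tau^*$.*

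*Proof* Extend $y$ to a satisfying assignment of $\Gamma$, and take a corresponding cover $C$ of size $k$. Put sensors on all gates of $C$.

Consecutive gates on a path belong to adjacent vertices of $H$, so no sensor-free path uses two gates. A sensor-free path from an attack node to a population node therefore uses a single gate, which has color 2. The contributing pairs are possibly $(a^\circ,b^\circ)$, together with the pairs of $E_l$ in $A_i\times B_j$ for $l\le n(M_y)_{ij}$.

Take feasible $u,v$, and let $\bar u_i,\bar v_j$ be their averages on $A_i,B_j$. The pair $(a^\circ,b^\circ)$ contributes at most $16p^{2.8}$. By (2),

$$F(u,v)\le16p^{2.8}+n^3p^{2.5}+np^3\sum_{i,j}(M_y)_{ij}(1+\varepsilon\bar u_i)(1+\varepsilon\bar v_j).$$

The special nodes have total weight at most $4p^{1.8}$ on each side. The constant-sum constraints thus force the means of $(\bar u_i)$ and $(\bar v_j)$ to be at most $4p^{-0.2}$. By Lemma 1, the last sum is at most $n^2(V(M_y)+32p^{-0.2})$. Using Lemma 4 and (1),

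$$F(u,v)\le n^3p^3\big(\tau-\beta+49p^{-0.2}\big)\le\tau^*.\qquad\square$$

**Lemma 6** *If $\varphi(y,\cdot)$ is satisfiable for every $y$, then $\operatorname{OPT}>\rho\tau^*+1$.*

*Proof* Fix a placement, and call a gate *open* if it has no sensor. Let $C$ consist of the vertices of $H$ with at most $p^{2.9}$ open gates.

*Case 1. Some edge of $H$ has both ends outside $C$.* Consider any vertex outside $C$ of color 1 or 2. The attack nodes linked to its open gates have total weight at least $p^{1.4}$. For a switch, this holds because each attack node is linked to at most $p$ of its gates, so there are at least $p^{1.9}$ such nodes. For color 1, the weight is at least $p^{1.8}$. The symmetric statements hold for populations and colors 2 and 3.

The uncovered edge has an end of color 1 or 3. Its links connect all these attack nodes at its lower end to all these population nodes at its higher end. The central value alone is therefore at least $p^{1.8}p^{1.4}=p^{3.2}>\rho\tau^*+1$.

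*Case 2. $C$ is a vertex cover.* The budget gives $|C|(1-p^{-0.1})\le k$. By (1), $|C|<k+1$, so $|C|=k$. Thus $C$ encodes a satisfying assignment of $\Gamma$, and in particular some $y$. At most $kp^{2.9}$ sensors lie outside the gates of $C$.

Take vectors attaining $V(M_y)$ and copy their entries over the sets $A_i$ and $B_j$. Keep the four special nodes at their centers. This realization is feasible.

If all gates of the switches outside $C$ were open, their pairs would contribute exactly $n^3p^3V(M_y)$. Each sensor on such a gate removes at most one of these pairs, of value at most 4. By Lemma 4 and (1), the value is at least

$$n^3p^3(\rho\tau+\beta)-4kp^{2.9}>\rho\tau^*+1.\qquad\square$$

**Theorem 4** *Fix rationals $\varepsilon\in(0,1)$ and $\rho\ge1$. If $\mathrm{Inner}_\rho$ is NP-hard on unit instances, then $\mathrm{Full}_\rho$ is $\Sigma_2^p$-hard, both under many-one reductions. This holds whether sensors are placed on arcs or at junctions.*

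*Proof* Lemmas 5 and 6 prove the statement for arcs.

For junctions, make each gate a single node and each link a single arc. Split every attack and population node into $Z=4N_sp^6$ twins. Placements that use only gates have the same values as before, so Lemma 5 still holds.

The twins are sources or sinks, and the total weight on each side is at most $p^3$. Deleting all sensors located at twins therefore raises the value of a placement by at most $4N_sp^6/Z=1$. Under the hypothesis of Lemma 6, every placement thus has value greater than $\rho\tau^*$. □

Combining Theorem 4 with Theorems 1 and 3 gives our main result.

**Theorem 5** *For every fixed rational $\varepsilon\in(0,1)$, $\mathrm{Full}_1$ is $\Sigma_2^p$-complete. Given the Cut-Gap Lemma, $\mathrm{Full}_{1+c\varepsilon^2}$ is $\Sigma_2^p$-hard, with the absolute constant $c$ of Theorem 3.*

Hardness for $\Sigma_2^p$ limits reformulations as well as algorithms [17]. Suppose we could construct in polynomial time a minimization MILP with optimal value between $\operatorname{OPT}$ and $\rho\operatorname{OPT}$. Testing whether that value is at most $\rho\tau$ would put $\mathrm{Full}_\rho$ in NP. Unless $\mathrm{NP}=\Sigma_2^p$, Theorem 5 excludes this for $\rho=1$ and, given the Cut-Gap Lemma, for $\rho=1+c\varepsilon^2$.

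## 5 Semidefinite Programming Relaxation

We now improve the $1+\varepsilon^2$ guarantee of [5]. The method is to condition a semidefinite relaxation until its variables are nearly uncorrelated on average [1, 14], and then to round with Gaussian thresholds that preserve all means [14]. Preserving means preserves the terms of $F$ that are linear in $\varepsilon$. It remains to bound the loss in the covariances.

### 5.1 The Rounding Error

Let $Y,Y'$ be nonconstant $\pm1$ random variables with correlation coefficient $r$. Write $\Pr[Y=1]=\Phi(h)$ and $\Pr[Y'=1]=\Phi(h')$, where $\Phi$ is the standard normal distribution function. Take jointly Gaussian standard normals $g,g'$ with correlation $r$. Set $\xi=1$ if $g\le h$, and $\xi=-1$ otherwise. Define $\xi'$ from $g'$ and $h'$ in the same way.

**Lemma 7** *We have $|\operatorname{Cov}(\xi,\xi')|\le|\operatorname{Cov}(Y,Y')|$ and $\operatorname{Cov}(\xi,\xi')\ge\operatorname{Cov}(Y,Y')-\frac14$.*

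*Proof* The variables $\xi,\xi'$ have the same standard deviations $\sigma,\sigma'$ as $Y,Y'$. Hermite expansion and the Cauchy–Schwarz inequality give $|\operatorname{Cov}(\xi,\xi')|\le|r|\sigma\sigma'$. This is the first claim, and it implies the second when $r\le0$. If $r=1$, then $Y=Y'$ and $\xi=\xi'$, so nothing is lost.

Assume $0<r<1$ and $h\le h'$. Put $m=(h+h')/2$, $d=(h'-h)/2$ and $w=(m^2+d^2)/2$.

Comparing the Gaussian measures of a centered square and its inscribed disk gives $(2\Phi(t)-1)^2\ge1-e^{-t^2/2}$. Equivalently,

$$4\Phi(t)(1-\Phi(t))\le e^{-t^2/2}.$$

This has two consequences. First, $\sigma\sigma'\le e^{-w}$. Second, the function $\psi=\ln(\Phi/(1-\Phi))$ has derivative at least $\sqrt{8/\pi}$.

From $\Pr[Y=Y'=1]\le\Phi(h)$ we obtain $r\le\exp(-(\psi(h')-\psi(h))/2)$. Hence

$$d^2\le\frac\pi8\ln^2\frac1r\le\frac{\pi(1-r)^2}{8r}. \tag{3}$$

The derivative of the bivariate normal distribution function with respect to the correlation is its density [13]. Therefore

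$$\operatorname{Cov}(\xi,\xi')=\frac2\pi\int_0^r\exp\Big(-\frac{m^2}{1+t}-\frac{d^2}{1-t}\Big)\frac{dt}{\sqrt{1-t^2}}.$$

Let $D=\operatorname{Cov}(Y,Y')-\operatorname{Cov}(\xi,\xi')$. Multiply by $e^w$ and use $e^{-z}\ge1-z$ inside the integral. This gives

$$e^wD\le r-\frac2\pi\arcsin r+b_+m^2+b_-d^2,\qquad b_\pm=\frac2\pi\int_0^r\Big(\frac1{1\pm t}-\frac12\Big)\frac{dt}{\sqrt{1-t^2}}. \tag{4}$$

We bound the three parts of (4) separately.

(i) The function $r-\frac2\pi\arcsin r$ is largest at $r=\sqrt{1-4/\pi^2}$, where it is less than $0.2106$.

(ii) Extending the integral to 1 gives $b_+\le\frac2\pi-\frac12$. By the arithmetic-geometric mean inequality,

$$\Big(b_+-\frac18\Big)m^2\le\frac{m^4}{32}+8\Big(\frac2\pi-\frac58\Big)^2\le\frac{m^4}{32}+0.0011.$$

(iii) Integrating, and then using $\sqrt{1-r^2}\le1-r^2/2$ and $\arcsin r\ge r$, we get

$$b_-=\frac2\pi\Big(\frac{\sqrt{1-r^2}}{1-r}-1-\frac{\arcsin r}2\Big)\le\frac r{\pi(1-r)}.$$

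Either $(b_--\frac18)d^2\le0$, or (3) gives

$$\Big(b_--\frac18\Big)d^2\le\frac{8+2\pi-(8+\pi)r-\pi/r}{64}\le\frac{(\sqrt{8+\pi}-\sqrt\pi)^2}{64}<0.0383.$$

The three constants sum to $1/4$. Thus (4) yields

$$e^wD\le\frac14+\frac{m^2+d^2}8+\frac{m^4}{32}\le\frac14\Big(1+w+\frac{w^2}2\Big)\le\frac{e^w}4.\qquad\square$$

### 5.2 The Algorithm

Fix a rational $\eta\in(0,1)$ and put $\ell=\lceil4/\eta^4\rceil$. We may assume $W>0$. Let $a$ and $a'$ be $\hat\alpha$ and $\hat\delta$, each normalized to sum to 1. By splitting into twins, we may assume that all their entries are at most $\eta/\ell$.

Introduce a separate $\pm1$ variable $Y_i$ for each entry of $u$ and each entry of $v$, and put $Y_0=1$. The relaxation chooses consistent probability distributions on all sets of at most $\ell+2$ variables. For every set $S$ of at most $\ell$ variables, and every event $\mathcal E$ that fixes their values, it requires

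$$\big(\mathbb E[\mathbf 1_{\mathcal E}Y_iY_j]\big)_{i,j\notin S}\succeq0,\qquad \mathbb E\Big[\mathbf 1_{\mathcal E}\Big(2\eta-\sum_i a_iY_i\Big)\Big]\ge0,\qquad \mathbb E\Big[\mathbf 1_{\mathcal E}\Big(2\eta-\sum_j a'_jY_j\Big)\Big]\ge0.$$

The matrix includes the index 0. The objective is to maximize $\mathbb E F$, computed term by term. Call the optimum $U$.

This semidefinite program has polynomial size. In moment coordinates, its feasible region is bounded and contains a ball of inverse-polynomial radius about the uniform distribution. So a feasible solution within $\eta W$ of optimal can be found in polynomial time.

**Theorem 6** *Fix $\zeta>0$. For arbitrary $x$, nonnegative centers and $\varepsilon\in(0,1)$, a deterministic polynomial-time algorithm computes a number between $\operatorname{val}(x)$ and $(1+\varepsilon^2/4+\zeta)\operatorname{val}(x)$. A randomized polynomial-time algorithm finds, with high probability, a feasible realization within the same factor of optimal. Consequently, $\mathrm{Full}_\rho\in\mathrm{NP}$ for fixed $\varepsilon$ and $\rho>1+\varepsilon^2/4$.*

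*Proof* Take an optimal pair of extreme points, and raise the at most one exceptional entry of each to 1. This does not lower $F$, and it leaves both means at most $2\eta$. Hence $U\ge\operatorname{val}(x)$.

Now take any feasible solution of the relaxation, of value $U'$. Let $\mu=(a+a')/2$, regarded as a distribution on all the variables. Conditioning on a $\pm1$ variable $Y_j$ lowers the expected variance of $Y_i$ by at least $\operatorname{Cov}(Y_i,Y_j)^2$.

Start with $S=\emptyset$. As long as the inequality

$$\mathbb E\sum_{i,j}\mu_i\mu_j\operatorname{Cov}(Y_i,Y_j\mid Y_S)^2\le1/\ell \tag{5}$$

fails, adding some variable to $S$ lowers $\mathbb E\sum_i\mu_i\operatorname{Var}(Y_i\mid Y_S)$ by more than $1/\ell$. This quantity lies in $[0,1]$, so we reach (5) with $|S|\le\ell$.

Sample the values of $Y_S$. The conditional covariance matrix is positive semidefinite. Draw standard normals with the corresponding correlations, and threshold them as in Section 5.1 to obtain signs $\xi_i$. Variables of conditional variance zero keep their values.

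All conditional means are preserved. Covariances enter $F$ with nonnegative coefficients of total $\varepsilon^2W$. Lemma 7 therefore gives

$$\mathbb EF(\xi)\ge U'-\varepsilon^2W/4.$$

The first part of Lemma 7, the Cauchy–Schwarz inequality and (5) give

$$\mathbb E\operatorname{Var}\Big(\sum_i a_i\xi_i\ \Big|\ Y_S\Big)\le\mathbb E\sum_{i,j}a_ia_j\,|\operatorname{Cov}(Y_i,Y_j\mid Y_S)|\le\sqrt{4/\ell}\le\eta^2.$$

The conditional mean of $\sum a_i\xi_i$ is at most $2\eta$, so the positive part of this sum has expectation at most $3\eta$. The same holds for $a'$. Lemma 1 now produces a feasible realization of expected value at least

$$U'-(\varepsilon^2/4+24\eta)W. \tag{6}$$

Taking $U'=U$ and using $W\le\operatorname{val}(x)$, we get $U\le(1+\varepsilon^2/4+24\eta)\operatorname{val}(x)$. The deterministic algorithm finds $U'\ge U-\eta W$ and returns $U'+\eta W$.

Feasible values lie in $[0,4W]$, so one rounding comes within $\eta W$ of (6) with probability at least $\eta/4$. The randomized algorithm repeats the rounding, and returns the best of the results and the center. Allowing for finite-precision sampling, its value is with high probability at least

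$$\max\big\{W,\ \operatorname{val}(x)-(\varepsilon^2/4+O(\eta))W\big\}.$$

Its ratio is therefore at most $1+\varepsilon^2/4+O(\eta)$. Choosing $\eta$ to be a sufficiently small multiple of $\zeta$ proves both algorithmic claims.

For $\mathrm{Full}_\rho$, take $\zeta=\rho-1-\varepsilon^2/4$. Guess a placement, and accept if its deterministic estimate is at most $\rho\tau$. □

## 6 Discussion

The difficulty of the bilinearly weighted model does not come from extreme uncertainty. At every fixed positive level, evaluating a placement is NP-hard, and choosing one is complete for the second level of the polynomial hierarchy. The compact MILP that Carr et al. obtain for linearly weighted uncertainty therefore has no counterpart here, unless that hierarchy collapses.

Given the Cut-Gap Lemma, and assuming the hierarchy does not collapse, both problems change complexity at a relative error of order $\varepsilon^2$. At error $c\varepsilon^2$ they are NP-hard and $\Sigma_2^p$-hard. Above $\varepsilon^2/4$ they lie in P and NP. For $\varepsilon=1/4$, the guaranteed evaluation error falls from 6.25% to under 1.6%.

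Several questions remain. Our constant $c$ is very small, and we do not know the best value between it and $1/4$. By Theorem 4, any improved NP-hardness factor for unit instances carries over unchanged to the full problem. The relaxation in Section 5 is polynomial but far too large for practical use, and we have run no experiments. Finally, real water networks are nearly planar. Theorem 2 shows that exact evaluation is weakly NP-hard even there, but it leaves room for an approximation scheme.
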